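\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Frequency Locality for Wave Equations in Inhomogeneous Media:\\ A Proof from One Energy Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plane wave in a weakly inhomogeneous medium scatters into other Fourier modes, with amplitudes governed to first order by the Fourier coefficients of the medium. This is the frequency locality theorem of Cai et al., on which their Windowed Fourier Propagator is based. Their proof passes through four lemmas and treats the driving mode separately from the scattered modes. We give a proof that needs one energy identity and one application of Duhamel's formula. For a perturbation of size $\epsilon$, a driving frequency $k$ and a final time $T$, put $\eta=\epsilon T|k|$. The shorter argument improves the error bound from $O(\eta\sqrt{\epsilon+\eta})$ to $O(\eta(\epsilon+\eta))$, with explicit constants that do not depend on the dimension, the frequencies or the profile of the medium. We also determine the maximal size of the first-order term within a factor of five.
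\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item One energy identity replaces the four lemmas of the original proof.
\item The error bound is quadratic and contains no derivative of the medium.
\item The first-order term is bounded from above and below at every frequency.
\end{itemize}

\section{Introduction}

In a homogeneous medium, the Fourier modes of a wave evolve independently. A variable wave speed couples them, and a solver working in the frequency domain must decide which couplings to keep. The Windowed Fourier Propagator of Cai, Qiu, Shu, Wu, Li, Wang and Chen~\cite{Cai} keeps those in a small window around each input frequency. This choice rests on their frequency locality theorem \cite[Theorem~1]{Cai}: in a weakly perturbed medium, the amplitude passed from frequency $k$ to frequency $n$ is, to leading order, a multiple of the Fourier coefficient of the medium at $n-k$. The purpose of this paper is to give a simpler proof of that theorem.

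\subsection{Related Works}

\textbf{The original proof.}
The only earlier proof of the theorem known to us is in \cite[Section~3.3]{Cai}. It starts from conservation of the total energy and deduces a gradient bound. It then estimates the change in the driving mode, and bounds the energy of the other modes by subtracting that of the driving mode from the total. Finally it splits Duhamel's formula for the error into two parts and estimates each. The outcome is a bound $O(\eta\sqrt{\epsilon+\eta})$. We retain its use of Duhamel's formula with the Cauchy--Schwarz inequality, but need neither the four lemmas nor the splitting.

\medskip\noindent
\textbf{The Born approximation.}
The first-order term in the theorem is a Fourier coefficient of the classical Born approximation~\cite{Born}. For hyperbolic equations whose leading part is perturbed, this approximation and the accompanying loss of regularity are studied by Lin, Lin and Nakamura~\cite{LLN}.

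\medskip\noindent
\textbf{Energy estimates with rough coefficients.}
The energy we use is that of the first-order form of the wave equation, as in the theory of Friedrichs~\cite{Friedrichs}. Blazek, Stolk and Symes \cite[Theorems~8 and~9]{BSS} work with this form to prove differentiability with respect to bounded measurable coefficients, at the cost of time derivatives. Allaire, Lamacz and Rauch \cite[Proposition~C.1]{ALR} and Duerinckx, Gloria and Ruf \cite[Lemma~B.1]{DGR} likewise control a source in divergence form through its regularity in time. Step~2 of our proof is an instance of this known principle. We derive it in full and use none of these results.

\subsection{The Method and Contributions}

Let $w$ be the difference between the true wave and the wave in the homogeneous medium. The error estimate has two steps.
\begin{enumerate}
\item \textbf{Duhamel's formula.} The error in any unexcited mode is at most $\epsilon\int_0^T\|\nabla w\|\,dt$.
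\item \textbf{The energy of the difference.} One integration by parts gives $\|\nabla w\|\lesssim(\epsilon+\eta)|k|$.
\end{enumerate}
Our contribution is the observation that these two standard steps suffice. The original proof estimates a difference of two large energies, so it must first control the driving mode, and it loses a square root. The energy of the difference is small from the start and controls all modes at once, including the driving one.

\medskip\noindent
\textit{\textbf{Paper organization.}} Section~\ref{sec:wave} fixes the equation and the notation. Section~\ref{sec:transfer} states and proves the theorem. Section~\ref{sec:window} draws a consequence for frequency windows, and Section~\ref{sec:conclusion} concludes.

\section{The wave equation}\label{sec:wave}

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The $L^2$ norm and inner product of functions or vector fields are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the latter being linear in its first argument. For $n\in\mathbb Z^d$ let
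\[
\phi_n(x)=(2\pi)^{-d/2}e^{in\cdot x},\qquad \hat u_n(t)=\langle u(\cdot,t),\phi_n\rangle ,
\]
and note that $\|\nabla\phi_n\|=|n|$.

Let $p$ be smooth and real with $\|p\|_\infty\le1$, let $0<\epsilon<1$, and put $c=\sqrt{1+\epsilon p}$. Given a driving frequency $k\in\mathbb Z^d$, let $u$ be the smooth solution of
\begin{equation}\label{eq:wave}
u_{tt}=\nabla\cdot(c^2\nabla u),\qquad u(\cdot,0)=\phi_k,\qquad u_t(\cdot,0)=0 .
\end{equation}
For $\epsilon=0$ the solution is $u^{(0)}=\cos(|k|t)\,\phi_k$. This is the setting of \cite{Cai}, except that $p$ need not have mean zero. Our $k$ and $n$ are called $\mathbf k_0$ and $\mathbf n_1$ there.

\section{Energy transfer among frequency components}\label{sec:transfer}

\subsection{Problem Setup and Preliminaries}

Pairing \eqref{eq:wave} with $\phi_n$ gives
\begin{equation}\label{eq:mode}
\hat u_n''+|n|^2\hat u_n=-\epsilon\langle p\nabla u,\nabla\phi_n\rangle ,
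\end{equation}
with zero initial data when $n\ne k$. For such $n$, the \textbf{first-order approximation} $\hat u_n^{\rm approx}$ is the solution, again with zero initial data, of
\begin{equation}\label{eq:approx-ode}
(\hat u_n^{\rm approx})''+|n|^2\hat u_n^{\rm approx}
=-\epsilon\langle p\nabla u^{(0)},\nabla\phi_n\rangle
=-\epsilon\,(n\cdot k)\,\hat p_{n-k}\cos(|k|t).
\end{equation}
Here $\hat p_j=(2\pi)^{-d}\int_{\mathbb T^d}p\,e^{-ij\cdot x}\,dx$, which is the normalization under which the mode equations of \cite[Section~3.1]{Cai} hold.

If $k=0$ or $n=0$, the right-hand sides of \eqref{eq:mode} and \eqref{eq:approx-ode} vanish, so that $\hat u_n=\hat u_n^{\rm approx}=0$. We therefore assume $k,n\ne0$. Duhamel's formula then reads
\begin{equation}\label{eq:approx}
\hat u_n^{\rm approx}(t)=-\epsilon\,\frac{n\cdot k}{|n|}\,\hat p_{n-k}\int_0^t\sin\bigl(|n|(t-s)\bigr)\cos(|k|s)\,ds .
\end{equation}

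\subsection{Main Result}

\begin{theorem}[Frequency Locality]\label{thm:main}
Let $n,k\in\mathbb Z^d\setminus\{0\}$ be distinct, let $T>0$, and put $\eta=\epsilon T|k|$.
\begin{enumerate}
\item[\rm(i)] For all $t\in[0,T]$,
\begin{equation}\label{eq:main}
|\hat u_n(t)-\hat u_n^{\rm approx}(t)|\le\frac{4\epsilon+\eta}{2(1-\epsilon)}\,\eta ,
\qquad
|\hat u_n^{\rm approx}(t)|\le|\hat p_{n-k}|\,\eta .
\end{equation}
In particular, the error is $o(\eta)$ as $\epsilon,\eta\to0$, uniformly in all other parameters.
\item[\rm(ii)] Put $a=\frac12(|n|+|k|)$ and $b=\frac12\bigl||n|-|k|\bigr|$, and, with $1/0=\infty$,
\[
\gamma=\frac{|n\cdot k|}{2a|k|}\,\min\{1,aT\}\,\min\Bigl\{1,\frac1{bT}\Bigr\}\le1 .
\]
Then
\begin{equation}\label{eq:size}
\tfrac15\,\gamma\,|\hat p_{n-k}|\,\eta\le\max_{0\le t\le T}|\hat u_n^{\rm approx}(t)|\le\gamma\,|\hat p_{n-k}|\,\eta .
\end{equation}
\end{enumerate}
\end{theorem}

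In \cite{Cai} the magnitude is stated as $|\hat u_n^{\rm approx}(t)|\sim|\hat p_{n-k}|\eta$ and is argued for $|n|\approx|k|$. The upper bound always holds, by~(i). The lower bound needs qualification, because \eqref{eq:approx} vanishes at $t=0$ and vanishes identically if $n\cdot k=0$. Part~(ii) makes it precise: a nonzero scale $|\hat p_{n-k}|\eta$ is attained on $[0,T]$, up to a constant, exactly when $\gamma$ is bounded below. This covers the frequencies near $k$. For example, if $T|k|\ge2$ and $|n-k|\le\min\{|k|/2,\,2/T\}$, then both minima in $\gamma$ equal $1$, while $n\cdot k\ge|k|^2/2$ and $2a\le5|k|/2$, so $\gamma\ge1/5$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
The second inequality in \eqref{eq:main} is immediate from \eqref{eq:approx}. For the first, let $w=u-u^{(0)}$, which has zero initial data.

\smallskip\noindent
\emph{Step 1: Duhamel's formula.} Subtracting \eqref{eq:approx-ode} from \eqref{eq:mode} and solving gives
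\begin{equation}\label{eq:duhamel}
|\hat u_n(t)-\hat u_n^{\rm approx}(t)|
=\epsilon\left|\int_0^t\sin\bigl(|n|(t-s)\bigr)\Bigl\langle p\nabla w(s),\frac{\nabla\phi_n}{|n|}\Bigr\rangle ds\right|
\le\epsilon\int_0^T\|\nabla w(s)\|\,ds .
\end{equation}

\smallskip\noindent
\emph{Step 2: the energy of the difference.} Put
\[
h=\epsilon c^{-1}p\,\nabla u^{(0)},\qquad F=c\nabla w+h,\qquad E=\|w_t\|^2+\|F\|^2 .
\]
Then $cF=c^2\nabla u-\nabla u^{(0)}$ is the difference of the two fluxes, so $w_{tt}=\nabla\cdot(cF)$. Integrating by parts,
\begin{equation}\label{eq:energy}
\tfrac12E'=\operatorname{Re}\bigl(-\langle F,c\nabla w_t\rangle+\langle F,\,c\nabla w_t+h_t\rangle\bigr)
=\operatorname{Re}\langle F,h_t\rangle .
\end{equation}
Hence $(\sqrt{E+\delta})'\le\|h_t\|$ for every $\delta>0$. Integrate, let $\delta\to0$, and use $E(0)=\|h(0)\|^2$ to get
\[
\|c\nabla w(t)\|\le\|h(t)\|+\sqrt{E(t)}\le\|h(t)\|+\|h(0)\|+\int_0^t\|h_t(s)\|\,ds .
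\]
Since $c\ge\sqrt{1-\epsilon}$, $\|\nabla u^{(0)}\|\le|k|$ and $\|\nabla u^{(0)}_t\|\le|k|^2$, this yields
\begin{equation}\label{eq:grad}
\|\nabla w(t)\|\le\frac{\epsilon|k|\,(2+|k|t)}{1-\epsilon}.
\end{equation}
The right-hand side of \eqref{eq:duhamel} is therefore at most $(2\epsilon\eta+\eta^2/2)/(1-\epsilon)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $S_\lambda(t)=\sin(\lambda t)/\lambda$, with $S_0(t)=t$. Evaluating the integral in \eqref{eq:approx} gives
\[
\hat u_n^{\rm approx}(t)=-\tfrac12\,\epsilon\,(n\cdot k)\,\hat p_{n-k}\,S_a(t)S_b(t).
\]
Let $\sigma=\min\{T,1/a\}$ and $\tau=\min\{T,1/b\}$, so that $\sigma\le\tau$ and $\gamma\eta=\frac12\epsilon|n\cdot k|\sigma\tau$. On $[0,T]$ we have $|S_a|\le\sigma$ and $|S_b|\le\tau$, which is the upper bound.

For the lower bound, recall that $S_\lambda(t)\ge2t/\pi$ when $0\le\lambda t\le\pi/2$. This applies to $S_b$ on all of $[0,\tau]$. If $a\tau\le\pi/2$, then $S_a(\tau)S_b(\tau)\ge4\tau^2/\pi^2\ge\sigma\tau/5$. Otherwise let $t$ be the largest odd multiple of $\pi/(2a)$ in $[0,\tau]$. Then $t\ge\tau/3$, and $|S_a(t)S_b(t)|\ge2\tau/(3\pi a)\ge\sigma\tau/5$.
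\end{proof}

\begin{remark}
If the constant may depend on $\nabla p$, the term $\epsilon\eta$ in \eqref{eq:main} can be dropped. Indeed, $w_{tt}-\nabla\cdot(c^2\nabla w)=f$, where $f=\epsilon\nabla\cdot(p\nabla u^{(0)})$ has norm at most $\epsilon|k|^2(1+\|\nabla p\|_\infty)$. The ordinary energy $E_0=\|w_t\|^2+\|c\nabla w\|^2$ starts at zero and satisfies $\frac12E_0'=\operatorname{Re}\langle f,w_t\rangle$. As in Step~2, $\sqrt{E_0(t)}\le\int_0^t\|f\|\,ds$, and \eqref{eq:duhamel} gives
\[
|\hat u_n(t)-\hat u_n^{\rm approx}(t)|\le\frac{1+\|\nabla p\|_\infty}{2\sqrt{1-\epsilon}}\,\eta^2 .
\]
Thus the error is also $o(\eta)$ when the medium, including $\epsilon$, is held fixed and only $\eta\to0$.
\end{remark}

\section{The frequency window}\label{sec:window}

The propagator of \cite{Cai} discards all modes with $\|n-k\|_\infty>r$, where $r>0$ is the window radius. The proof above also bounds these modes collectively.

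\begin{corollary}\label{cor:window}
For $k\ne0$, $r>0$ and $t\in[0,T]$,
\[
\Bigl(\sum_{\|n-k\|_\infty>r}|\hat u_n(t)|^2\Bigr)^{1/2}
\le\eta\Bigl(\sum_{\|j\|_\infty>r}|\hat p_j|^2\Bigr)^{1/2}+\frac{4\epsilon+\eta}{2(1-\epsilon)}\,\eta .
\]
\end{corollary}

\begin{proof}
The mode $n=0$ contributes nothing, and the fields $\nabla\phi_n/|n|$ with $n\ne0$ are orthonormal. The equality in \eqref{eq:duhamel} and the inequalities of Minkowski and Bessel therefore give
\[
\Bigl(\sum_{n\ne k}|\hat u_n(t)-\hat u_n^{\rm approx}(t)|^2\Bigr)^{1/2}\le\epsilon\int_0^T\|\nabla w(s)\|\,ds .
\]
Now apply \eqref{eq:grad}, the second inequality in \eqref{eq:main}, and the triangle inequality.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

The error estimate in the frequency locality theorem follows from Duhamel's formula \eqref{eq:duhamel} and the identity \eqref{eq:energy}. No separate estimate of the full wave or of the driving mode is required, and the constant in \eqref{eq:main} involves the profile $p$ only through $\|p\|_\infty\le1$. Smoothness of the medium has a quantitative role in the decay of $\hat p_j$, which confines the first-order term to a window. Like the original theorem, these bounds are informative when $\epsilon$ and $\eta$ are small. They do not address the regime $\eta\gtrsim1$, where repeated scattering can matter.

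\end{document}
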